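\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Leb}{\mathcal L}
\newcommand{\n}{\mathbf n}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\begin{center}{\LARGE\bf Sharp asymptotics of the semi-discrete approximation for Monge's cost and for all convex powers}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
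\end{center}

\begin{abstract}
Optimal transport in $\R^d$ with cost $|x-y|^\sigma$ can be approximated by sending all the mass through $m$ centers. We find the exact asymptotics of the least error for every $\sigma\geq1$, with no smoothness assumption on the densities or on the optimal plan. The order is $m^{-2/d}$ for $\sigma>1$, but it is $m^{-2/(d-1)}$ for Monge's cost $\sigma=1$ and bounded densities with disjoint supports. The constant is given by a cell problem, which we solve for a family of planar examples. For Monge's cost we also obtain the optimal exponents when the supports overlap.
\end{abstract}

\section{Introduction}
Monge asked for the cheapest way to move one distribution of mass onto another, the price being the distance travelled. In the form given to it by Kantorovich, and for a general cost $c$, the problem is to compute
$$c(\mu,\nu):=\min_\pi\int c(x,y)\,\pi(dxdy)$$
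over the measures $\pi$ with marginals $\mu$ and $\nu$.

Numerical methods usually begin by discretizing the measures. Wolansky \cite{W} proposed to discretize the cost instead, by forcing every particle to pass through one of $m$ {\it centers}. Duality then leaves a concave maximization in $m$ variables. The same device has since been used under the names of factored coupling \cite{F} and transshipment \cite{P}. This paper is concerned with its accuracy for large $m$.

\subsection{From an upper bound to a limit}
Let $c(x,y)=|x-y|^\sigma$ on $\R^d$, $\sigma\geq 1$. For a set $Z_m\subset\R^d$ of $m$ points put
$$c^{Z_m}(x,y):=2^{\sigma-1}\min_{z\in Z_m}\big(|x-z|^\sigma+|z-y|^\sigma\big)\geq c(x,y).$$
The error for the best choice of centers is
$$\phi^m(\mu,\nu):=\inf_{Z_m}c^{Z_m}(\mu,\nu)-c(\mu,\nu).$$
The problem of evaluating the upper and lower limits of $m^{2/d}\phi^m$ is posed in \cite{W}. It is shown there that $\phi^m=O(m^{-2/d})$ for $\sigma\geq2$ and compact supports, and that the case $\mu=\nu$ is ordinary quantization, of order $m^{-\sigma/d}$. The main estimate, \cite[Theorem 5.1]{W}, concerns $\sigma=2$:
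\be\label{wol}\limsup_{m\to\infty}m^{2/d}\phi^m(\mu,\nu)\leq 4C_{d,2}\Big(\int f^{d/(d+2)}dz\Big)^{(d+2)/d}.\ee
Here $f$ is the density of the midpoint $(x+y)/2$ under the optimal plan, and $C_{d,2}$ is Zador's constant.

We replace (\ref{wol}) by an equality, and do so for every power. Let
$$k:=d\quad\text{if }\sigma>1,\qquad k:=d-1\quad\text{if }\sigma=1 .$$
Our main result, Theorem \ref{main}, states that under Assumption \ref{ass} below
\be\label{limit}\lim_{m\to\infty}m^{2/k}\phi^m(\mu,\nu)=\frac k2\left(\frac{2}{k+2}\int G(w)\,dw\right)^{(k+2)/k}<\infty .\ee
The integral runs over the $k$-dimensional family of lines along which the optimal plan moves mass, and $G(w)$ is the value of a cell problem attached to the line $w$. The limit is positive, except when $\sigma>2$ and $\mu=\nu$.

\subsection{Monge's cost: one dimension less}
For $\sigma>1$ a center must lie near the midpoint of the segment which it serves. For $\sigma=1$ it may lie anywhere along the segment, so only $d-1$ directions have to be resolved. The price of a transversal deviation is still quadratic. Thus Monge's cost is approximated {\it faster} than the quadratic cost. For example, if $\mu,\nu$ are uniform on the squares $[-a-1,-a]\times[0,1]$ and $[a,a+1]\times[0,1]$, with $a\geq1/2$, then
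\be\label{squares}\lim_{m\to\infty}m^2\phi^m(\mu,\nu)=\frac1{12}\log\Big(1+\frac1a\Big)\qquad(\sigma=1),\ee
whereas the error for the same pair is of order $1/m$ for every $\sigma>1$.

If the supports overlap, short segments can spoil this rate. Suppose the mass which moves a distance at most $\ell$ is $O(\ell^\theta)$. We show that the optimal exponent for $\sigma=1$ is then
$$\min\Big\{\frac{1+\theta}{d},\ \frac2{d-1}\Big\}.$$

\subsection{The method}
The proof of (\ref{wol}) keeps the optimal plan and quantizes its midpoints. A lower bound must allow the plan to change as well, since particles may exchange partners at a price of the same order as the error. We therefore magnify a nearly optimal configuration around a random line, and obtain a stationary configuration in the whole space. The main step is to turn it into a configuration in a finite box, with exact marginals and almost the same energy. The obstacle is the mass flux through the walls. We remove its mean by a shear, and correct what remains with a small reserve of mass. For $\sigma=1$ the lines may focus inside the supports, and then even the square integrability of the flux needs a proof.

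\subsection{Structure of the paper}
Section \ref{srout} replaces the constraint on the number of centers by a penalty, and gives the rates for overlapping supports (Theorem \ref{overlap}). Section \ref{scell} studies the cell problem. Section \ref{schart} constructs coordinates in which the transport problem reduces to it. Formula (\ref{limit}) is proved in section \ref{smain}, and section \ref{sexp} gives explicit bounds and values for the constant. Related work, and the sources of the methods, are discussed in section \ref{scomp}.

\subsection{Notations and standing assumptions}
\begin{enumerate}
\item $\mu,\nu$ are compactly supported probability measures on $\R^d$, and $\pi$ is a fixed optimal plan. If $\sigma=1$ then $d\geq2$.
\item $\psi_1,\psi_2$ are Kantorovich potentials. They are continuous on $\supp\mu$, resp.\ $\supp\nu$, and $\psi_1(x)+\psi_2(y)\leq c(x,y)$ with equality on $\supp\pi$. If $\sigma=1$ we take $-\psi_1=\psi_2=u$, where $u$ is $1$-Lipschitz on $\R^d$.
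\item $\omega(x,y):=|x-y|^{\sigma-2}$, with $\omega\equiv1$ if $\sigma=2$.
\item $\Leb$ is Lebesgue measure on $\R^k$ and $Q_L:=(0,L)^k$. We write $|\cdot|$ also for the volume of a set and the mass of a measure. For a symmetric matrix, $A[v]:=v\cdot Av$.
\end{enumerate}
The following is in force everywhere except in section \ref{srays}.
\begin{assumption}\label{ass}
$\mu$ and $\nu$ have densities $f_\mu,f_\nu$. If $\sigma=1$, these are bounded and the supports are disjoint. If $1<\sigma<2$, then $\int\omega\,d\pi<\infty$.
\end{assumption}
In particular $\omega\in L^1(\pi)$ in all cases. Bounded densities with disjoint supports satisfy the assumption for every $\sigma\geq1$.

\section{Routings}\label{srout}
Define the {\it excess}
$$e(x,z,y):=2^{\sigma-1}\big(|x-z|^\sigma+|z-y|^\sigma\big)-\psi_1(x)-\psi_2(y)\geq0 .$$
\begin{defi}
Let $0\leq\pi'\leq\pi$. A {\em routing} of $\pi'$ is a measure $\gamma$ on triples $(x,z,y)$ which has the same $x$-marginal and the same $y$-marginal as $\pi'$, and whose $z$-marginal consists of $N(\gamma)<\infty$ atoms. For $h>0$ let
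$$F_h(\pi'):=\inf_\gamma\Big\{h^{-2}\int e\,d\gamma+h^kN(\gamma)\Big\}.$$
\end{defi}
Routings can be added, so $F_h$ is subadditive. Moreover $\phi^m$ is the infimum of $\int e\,d\gamma$ over the routings of $\pi$ with $N(\gamma)\leq m$.

\begin{lemma}\label{tauber}
If $F_h(\pi)\to F<\infty$ as $h\to0$, then $m^{2/k}\phi^m\to\frac k2\big(\frac{2F}{k+2}\big)^{(k+2)/k}$.
\end{lemma}
\begin{proof}
Put $n_0=2F/(k+2)$. For $n>0$ and $h=(n/m)^{1/k}$ we have $F_h(\pi)\leq n^{-2/k}m^{2/k}\phi^m+n$. Letting $m\to\infty$ and $n\to n_0$ gives the lower bound.

Let $\gamma_h$ attain $F_h(\pi)$ up to $o(1)$, and let $(A,B)$ be a limit point of $(h^{-2}\int e\,d\gamma_h,\,h^kN(\gamma_h))$. Testing $F_{\lambda h}(\pi)$ with $\gamma_h$ gives $\lambda^{-2}A+\lambda^kB\geq F=A+B$ for all $\lambda>0$. Hence $2A=kB$, that is, $(A,B)=(kn_0/2,n_0)$. If $n>n_0$ and $h=(n/m)^{1/k}$, then $N(\gamma_h)\leq m$ for large $m$. So $\limsup m^{2/k}\phi^m\leq n^{2/k}kn_0/2$, and we let $n\downarrow n_0$.
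\end{proof}

\subsection{Transport rays and overlapping supports}\label{srays}
Here $\sigma=1$, and $\mu,\nu$ are arbitrary probability measures in a ball of radius $R_0$. A {\it ray} is a maximal open segment, possibly unbounded, along which $u$ grows at unit rate. Equality in the triangle inequality shows that
\be\label{rigid}p\text{ on a ray},\ \ |u(p')-u(p)|=|p'-p|\quad\Longrightarrow\quad p'\text{ is on the closure of that ray.}\ee
In particular the closure of a ray meets no other ray.

Let $\Sigma(r,\eta)$ be the closed set of points $p$ such that $u(p)=r$ and $u(p\pm\eta\n(p))=r\pm\eta$ for some unit vector $\n(p)$. For $p,p'\in\Sigma(r,\eta)$ the Lipschitz bound gives $|p-p'\pm\eta\n(p)|\geq\eta$ and $|p-p'\pm\eta(\n(p)+\n(p'))|\geq2\eta$. Squaring, we get the familiar estimates (cf.\ \cite{CFM})
\be\label{flat}|(p'-p)\cdot\n(p)|\leq\frac{|p'-p|^2}{2\eta},\qquad|\n(p)-\n(p')|\leq\frac{|p-p'|}{\eta}.\ee
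Call {\it piece} a subset of $\Sigma(r,\eta)$ of diameter at most $\eta/2$. If $p_0,p,p'$ lie in one piece, then (\ref{flat}) gives $|(p'-p)\cdot\n(p_0)|\leq\frac34|p'-p|$. So the projection of the piece to $\n(p_0)^\perp$ has a $2$-Lipschitz inverse.

\begin{lemma}\label{net}
For $0<\ell\leq2R_0$ and every integer $n\geq1$ there is a set $Z$ of at most $n$ points such that
$$\min_{z\in Z}e(x,z,y)\leq C(d,R_0)\,\ell^{-1-2/k}n^{-2/k}\qquad\text{for all }(x,y)\in\supp\pi\text{ with }|x-y|\geq\ell .$$
\end{lemma}
\begin{proof}
Let $\eta=\ell/3$, and let $\Sigma$ be the part of $\bigcup_{r\in\eta\mathbb Z}\Sigma(r,\eta)$ inside the ball. A set of diameter $\eta/2$ meets at most one of these levels, so $\Sigma$ is a union of $C\ell^{-d}$ pieces. Hence, for $\rho\leq\ell$, it has a $\rho$-net of at most $C_1\ell^{-d}(\ell/\rho)^k=C_1\ell^{-1}\rho^{-k}$ points.

Each segment $[x,y]$ as in the statement contains a point $p\in\Sigma$ at distance at least $\eta$ from both ends. Apply $|v+\delta|\leq|v|+\delta\cdot v/|v|+|\delta|^2/(2|v|)$ with $\delta=z-p$ to $v=p-x$ and to $v=p-y$. The linear terms cancel, and $e(x,z,y)\leq|z-p|^2/\eta$.

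If $n\geq C_1\ell^{-d}$, we take $\rho=(C_1/\ell n)^{1/k}$. Otherwise a regular grid gives $\min_ze\leq2\dist(x,Z)\leq Cn^{-1/d}\leq C'\ell^{-1-2/k}n^{-2/k}$.
\end{proof}

\begin{theorem}\label{overlap}
Let $\sigma=1$, $\theta>0$ and $\theta_*:=(d+1)/(d-1)$. Suppose $\pi(|x-y|\leq\ell)\leq A\ell^\theta$ for all $\ell>0$. Then, for $m\geq2$,
$$\phi^m(\mu,\nu)\leq C(d,R_0,\theta,A)\begin{cases}m^{-(1+\theta)/d},&\theta<\theta_*,\\ m^{-2/(d-1)}(\log m)^{\theta_*},&\theta=\theta_*,\\ m^{-2/(d-1)},&\theta>\theta_*.\end{cases}$$
None of the powers of $m$ in this estimate can be improved.
\end{theorem}
\begin{proof}
We may take $m$ large. Let $\ell_j=2^{1-j}R_0$, and let $J$ be the first index with $\ell_J\leq m^{-1/d}$. The pairs with $|x-y|\leq\ell_J$ are served by a grid of at most $m/2$ points, at a price $Cm^{-(1+\theta)/d}$. For $1\leq j\leq J$, serve the pairs with $\ell_j<|x-y|\leq2\ell_j$ by Lemma \ref{net} with $n=\lceil t_jm/4\rceil$, where $\sum t_j=1$ and $t_j$ is proportional to $\ell_j^{\theta/\theta_*-1}$. Altogether at most $m$ points are used. Since $\theta_*=1+2/k$, these pairs cost at most
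$$Cm^{-2/k}\sum_{j\leq J}\ell_j^{\theta-\theta_*}t_j^{-2/k}=Cm^{-2/k}\Big(\sum_{j\leq J}\ell_j^{\theta/\theta_*-1}\Big)^{\theta_*}.$$
The three bounds follow, because $(1+\theta_*)/d=2/k$.

The order $m^{-2/(d-1)}$ is attained by measures with disjoint supports, by Theorem \ref{main} below. For the other exponent, let $\mu$ consist of a mass $\ell^\theta$ spread uniformly on $[0,1]^d$ and a mass $1-\ell^\theta$ at $5e_2$. Obtain $\nu$ by translating the first part by $\ell e_1$ and the second by $e_1$. This plan is optimal, as $u=x_1$ shows, and it satisfies the hypothesis with $A=1$. In any routing the mass at $5e_2$ travels at least a unit distance. Therefore
$$\phi^m\geq\ell^\theta\Big(\inf_{Z_m}\int_{[0,1]^d}\dist(x,Z_m)\,dx-\ell\Big)\geq\ell^\theta(c_dm^{-1/d}-\ell).$$
Take $\ell=c_dm^{-1/d}/2$.
\end{proof}

\subsection{Small remainders}
\begin{lemma}\label{rem}
For each $R\geq1$ and uniformly in $\pi'\leq\pi$,
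$$F_h(\pi')\leq C\Big(R^2\int\omega\,d\pi'+R^{-k}\Big)+o(1)\qquad(h\to0),$$
where $C$ does not depend on $R$.
\end{lemma}
\begin{proof}
If $\sigma=1$, use Lemma \ref{net} with $n=\lceil(Rh)^{-k}\rceil$ and $\ell$ the distance between the supports; note that $\omega$ is bounded below. If $\sigma>1$, $(x,y)\in\supp\pi$ and $\delta=|z-(x+y)/2|$, Taylor's formula gives $e\leq C\omega\delta^2$ for $\delta\leq|x-y|/4$, and $e\leq C\delta^\sigma$ otherwise. Hence $e\leq C\omega\delta^2$ if $\sigma\leq2$, and $e\leq C(\omega\delta^2+\delta^\sigma)$ if $\sigma>2$. Use a grid of mesh $Rh$.
\end{proof}

\section{The cell problem}\label{scell}
A point of the model space has a {\it time} in $\R$, which is its position along a line, and a {\it label} in $\R^k$, which names the line. The times allowed to sources, centers and targets are, respectively,
$$\T^-=\T=\T^+=\R\quad(\sigma=1),\qquad\T^-=\{0\},\ \ \T=\{\tfrac12\},\ \ \T^+=\{1\}\quad(\sigma>1).$$

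\begin{defi}
A {\em profile} $(I,\tau,\vartheta)$ consists of:
\begin{description}
\item{i)} a bounded open interval $I$;
\item{ii)} a continuous map $\tau$ from $I$ to the symmetric $k\times k$ matrices, with $\tau(t)-\tau(s)$ positive definite for $s<t$;
\item{iii)} a finite measure $\vartheta\neq0$ on $\{(s,s')\in I^2\cap(\T^-\times\T^+):s<s'\}$, whose marginals $\alpha,\beta$ have supports at positive distance.
\end{description}
We require that, for some $r\in I$,
\be\label{focal}\int\|\Lambda\|(\det\Lambda)^{1/2}\,d(\alpha+\beta)<\infty,\qquad\Lambda(s):=\Id+\tau(r\vee s)-\tau(r\wedge s).\ee
\end{defi}
Condition (\ref{focal}) depends neither on $r$ nor on the basis of $\R^k$. It limits the growth of $\tau$ at the ends of $I$.

A {\it triple} is $\xi=(s,a;t,v;s',b)$ with times $s,t,s'\in I$, $t\in\T$, and labels $a,v,b\in\R^k$. Its source is $(s,a)$, its center is $(t,v)$ and its target is $(s',b)$. Its cost is $q(\xi):=q_0(s,a;t,v)+q_0(t,v;s',b)$, where
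\be\label{q0}q_0(s,a;t,v):=\sup_{p\in\R^k}\Big\{p\cdot(v-a)-\tfrac12(\tau(t)-\tau(s))[p]\Big\}.\ee
Thus $q_0=\frac12(\tau(t)-\tau(s))^{-1}[v-a]$ if $s<t$. It is $0$ if $(s,a)=(t,v)$, and $\infty$ in the remaining cases. For $s<t<s'$ we extend $q$ to the case where $s$ or $s'$ is an end of $I$ by taking the monotone limit.

\begin{defi}
A {\em cell plan} on $Q_L$ is a measure $\Gamma$ on triples, with source marginal $\alpha\otimes\Leb|_{Q_L}$ and target marginal $\beta\otimes\Leb|_{Q_L}$, which has $N(\Gamma)<\infty$ centers and on which $t-s$ and $s'-t$ are bounded below by a positive constant. The {\em cell constant} of the profile is
$$G:=\inf_{L,\Gamma}\ L^{-k}\Big(\int q\,d\Gamma+N(\Gamma)\Big).$$
\end{defi}

The supports of $\alpha$ and $\beta$ split into finitely many alternating compact {\it blocks}
$$S_1<S_1'<S_2<\dots<S_n<S_n',\qquad\alpha_i:=\alpha(S_i)>0,\quad\beta_j:=\beta(S'_j)>0 .$$
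Fix $t_i\in\T$ strictly between $S_i$ and $S_i'$. A triple has {\it type} $(i,j)$ if $s\in S_i$ and $s'\in S_j'$. Finite cost forces $i\leq j$. By the monotonicity of $\tau$,
\be\label{cheap}q(s,a;t_i,v;s',b)\leq C\big(|v-a|^2+|b-a|^2\big)\qquad(s\in S_i,\ s'\in S_j',\ i\leq j).\ee

\begin{lemma}\label{pos}$0<G<\infty$.\end{lemma}
\begin{proof}
Finiteness follows from (\ref{cheap}), using $\vartheta$ with $a=b$. Choose a compact interval $J\subset I$ with $(\alpha+\beta)(I\setminus J)\leq|\alpha|/2$. In a cell plan with $\rho L^k$ centers, at least half of the mass has all its times in $J$, and there $q\geq c_1|v-a|^2$. At most a quarter of the mass has $|v-a|\leq c_2\rho^{-1/k}$. Hence $G\geq\inf_\rho(c_3\rho^{-2/k}+\rho)>0$.
\end{proof}

\subsection{Stationary plans}
Translations of $\R^k$ act on all labels simultaneously. If $\Gamma$ is a stationary random measure on triples and $\Phi$ is a translation invariant function, put
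$$\langle\Phi\rangle_\Gamma:=\E\int_{\{a\in Q_1\}}\Phi\,d\Gamma .$$
By stationarity and Fubini's theorem, this is unchanged if in the condition $a\in Q_1$ we replace $a$ by $b$, or by any other point attached covariantly to the triple.

\begin{defi}
A {\em stationary plan} is a stationary random pair $(\Gamma,N)$. Here $N$ is an integer valued Radon measure on $I\times\R^k$, and $\Gamma$ is a measure on triples with marginals $\alpha\otimes\Leb$, $\beta\otimes\Leb$ and with centers in $\supp N$. Its {\em energy} is $\langle q\rangle_\Gamma+\E N(I\times Q_1)$.
\end{defi}

If $\tau$ is unbounded, the energy does not control $\langle|b-a|^2\rangle_\Gamma$. It does control a suitable flux.

\begin{lemma}\label{flux}
Let $\Gamma$ be a stationary random measure on triples with marginals at most $\alpha\otimes\Leb$, $\beta\otimes\Leb$, and let $\langle q\rangle_\Gamma<\infty$. Denote by $\lambda,\lambda'$ the densities of $a$ and $b$ under $\Gamma$. Then $\langle|b-a|\rangle_\Gamma<\infty$, and there is a vector field $V$ on $\R^k$, depending covariantly on $\Gamma$, with
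$$\dv V=\lambda-\lambda',\qquad\E V=\langle b-a\rangle_\Gamma,\qquad\E|V|^2\leq C\langle1+q\rangle_\Gamma .$$
The constant $C$ depends only on the profile.
\end{lemma}
\begin{proof}
For a triple of type $(i,j)$ put $p=(\tau(s')-\tau(s))^{-1}(b-a)$ and $a^*=a+(\tau(t_i)-\tau(s))p$. Using this $p$ in (\ref{q0}) for both terms of $q$, we find
$$q_0(s,a;t_i,a^*)+q_0(t_i,a^*;s',b)=\tfrac12(\tau(s')-\tau(s))[p]\leq q .$$
Let $\rho=2^l$, where $l\geq0$ is the least integer with $4^l\geq1+q$, and let $B$ be the unit ball. Then
\be\label{ell}a^*-a\in C\rho\,\Lambda(s)^{1/2}B,\qquad b-a^*\in C\rho\,\Lambda(s')^{1/2}B .\ee
For $\zeta\in B$ consider the polygonal path
$$a\ \to\ a+\rho\zeta\ \to\ a^*+\rho\zeta\ \to\ b+\rho\zeta\ \to\ b .$$
Take its unit tangent times its length measure, average over $\zeta\in B$, and integrate against $\Gamma$. This defines $V$. Let $H^1,\dots,H^4$ be obtained in the same way from the length measures of the four legs. It suffices to show that they have densities with $\E(H^\iota)^2\leq C\langle\rho^2\rangle_\Gamma$. Indeed, the mean length of the paths is then finite, and the two identities for $V$ follow by integrating along the paths.

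For the second leg, disintegrate $\Gamma=\int\Gamma_s\,\alpha(ds)$, so that $a$ has density at most $1$ under $\Gamma_s$. Accordingly $H^2=\int\sum_lH_{s,l}\,\alpha(ds)$, where
$$H_{s,l}(w)=\int_{\{\rho=2^l\}}\frac{|a^*-a|}{|\rho B|}\int_0^1{\bf 1}_{\rho B}\big(w-a-\varsigma(a^*-a)\big)\,d\varsigma\,d\Gamma_s .$$
By (\ref{ell}), only $a\in w+C2^l\Lambda(s)^{1/2}B$ contribute. Hence $H_{s,l}\leq C2^l\|\Lambda(s)\|^{1/2}(\det\Lambda(s))^{1/2}$, and
$$\Big(\sum_lH_{s,l}\Big)^2\leq2\sum_lH_{s,l}\sum_{l'\leq l}H_{s,l'}\leq C\|\Lambda(s)\|^{1/2}(\det\Lambda(s))^{1/2}\sum_l2^lH_{s,l}.$$
The Cauchy--Schwarz inequality, with the weight in (\ref{focal}), now gives
$$(H^2)^2\leq C\int\|\Lambda(s)\|^{-1/2}\sum_l2^lH_{s,l}\,\alpha(ds).$$
The expectation of the right side is $C\langle\|\Lambda(s)\|^{-1/2}\rho|a^*-a|\rangle_\Gamma\leq C'\langle\rho^2\rangle_\Gamma$.

For the first leg, the contribution $H_l$ of $\{\rho=2^l\}$ is the convolution of a density at most $|\alpha|$ with a measure of mass at most $2^l$. So $H_l\leq C2^l$, and as before $\E(H^1)^2\leq C\sum_l2^l\E H_l\leq C\langle\rho^2\rangle_\Gamma$. The other two legs are symmetric to these.
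\end{proof}

\begin{proposition}\label{screen}
The energy of any stationary plan is at least $G$.
\end{proposition}
\begin{proof}
By ergodic decomposition we may assume that the plan is ergodic, with finite energy $\mathcal E$. Given $\eps>0$ we construct, for every large $L$, a cell plan on $Q_L$ with $\int q+N\leq(\mathcal E+\eps)L^k$. We use the ergodic theorem in this form \cite[Section 12.2]{DV}: if a random measure on $\R^k$ depends covariantly on the plan and has finite intensity $\iota$, then $L^{-k}$ times its image under $w\mapsto w/L$ converges vaguely to $\iota\Leb$, almost surely.

{\it Step 1: blocks.} The number $D_l=\sum_{i\leq l}(\alpha_i-\beta_i)$ is the intensity of the triples with $i\leq l<j$. It is also the $\vartheta$-mass of such pairs. If $D_l=0$ for some $l<n$, the plan is the sum of two plans with fewer blocks. Their centers have times at most $\max S_l'$, resp.\ at least $\min S_{l+1}$, so $N$ splits too, and we can add the resulting cell plans. By induction we may thus assume $D_l>0$ for all $l<n$.

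Consider arrays indexed by $i\leq j$. There is an array $p_{ij}>0$ with $\sum_jp_{ij}=\alpha_i$ and $\sum_ip_{ij}=\beta_j$: put a small mass on each entry, and couple the rest monotonically. Furthermore:
\begin{quote}
$(*)$ An array with total sum zero is the sum of an array with zero row sums and an array with zero column sums, both depending linearly on it.
\end{quote}
Indeed, an array orthogonal to both subspaces depends only on $i$ and only on $j$. It is constant, since the first row meets all columns.

{\it Step 2: shear.} The matrix $A=\langle\tau(s')-\tau(s)\rangle_\Gamma$ is finite by (\ref{focal}), and positive definite. Let $p=A^{-1}\langle b-a\rangle_\Gamma$, and apply $(t,w)\mapsto(t,w-\tau(t)p)$ to sources, centers and targets. This preserves the marginals, the ergodicity and the intensity of $N$. It adds $-p\cdot(b-a)+\frac12(\tau(s')-\tau(s))[p]$ to $q$, so it lowers the energy by $\frac12A[p]\geq0$. After the shear,
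\be\label{zero}\langle b-a\rangle_\Gamma=0 .\ee

{\it Step 3: cutoff.} Write $\Gamma=\Gamma^c+\Gamma^e$, where $\Gamma^c$ is the restriction to
$$|v-a|+|b-a|\leq R,\qquad t-s\geq1/R,\qquad s'-t\geq1/R .$$
A triple of finite cost with $t=s$ has $a=v$. Such triples have no mass, because there are countably many centers and $a$ has a density. The same holds for $t=s'$. Hence $\eps_R:=\langle1+q\rangle_{\Gamma^e}\to0$ as $R\to\infty$. Subscripts $ij$ will denote restriction to type $(i,j)$. Let $\lambda_{ij},\lambda'_{ij},V_{ij}$ be given by Lemma \ref{flux} for $\Gamma^e_{ij}$. Fix a typical realization, and regard these three as functions of $w\in Q_1$ by evaluating them at $Lw$.

Choose $\chi\in C_c^\infty(Q_1)$ with $0\leq\chi\leq1-\delta$ and $\int\chi\geq1-2\delta$. The main part of our cell plan is $\chi(a/L)\Gamma^c$. For large $L$ all its labels lie in $Q_L$, and its cost plus its number of centers is at most $(\mathcal E+o(1))L^k$. The mass in $Q_L$ which it leaves unserved is at most $(2\delta|\alpha|+\eps_R+o(1))L^k$.

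Let $f_{ij}(b/L)$ be the density of $b$ under the signed measure $L(\chi(a/L)-\chi(b/L))\Gamma^c_{ij}$. These functions are bounded uniformly in $L$. The labels of the unserved sources in $S_i$, and of the unserved targets in $S_j'$, have densities $\sum_jP_{ij}$ and $\sum_iP'_{ij}$, where
$$P_{ij}=p_{ij}(1-\chi)+\chi\lambda_{ij},\qquad P'_{ij}=p_{ij}(1-\chi)+\chi\lambda'_{ij}-f_{ij}/L .$$
In the variable $w$ we have
$$L(P_{ij}-P'_{ij})=\dv(\chi V_{ij})+g_{ij},\qquad g_{ij}:=f_{ij}-\nabla\chi\cdot V_{ij}.$$
By the ergodic theorem $\int_{Q_1}|V_{ij}|^2\leq C\eps_R+o(1)$ and, weakly in $L^2(Q_1)$,
$$V_{ij}\rightharpoonup\langle b-a\rangle_{\Gamma^e_{ij}},\qquad f_{ij}\rightharpoonup-\nabla\chi\cdot\langle b-a\rangle_{\Gamma^c_{ij}} .$$
For the second limit we expanded $\chi$ to first order, using $|b-a|\leq R$. So $g_{ij}\rightharpoonup-\nabla\chi\cdot J_{ij}$, where $J_{ij}=\langle b-a\rangle_{\Gamma_{ij}}$. In particular $\int g_{ij}\to0$.

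{\it Step 4: repair.} We have $\sum J_{ij}=0$ by (\ref{zero}). Also $\sum\int g_{ij}=0$, since the unserved sources and targets have equal mass. Thus the uniformly bounded array $\bar g_{ij}:=-\nabla\chi\cdot J_{ij}+\int g_{ij}$ has total sum zero at every point. By $(*)$, $\bar g=r+r'$ with $r,r'$ uniformly bounded and $\sum_jr_{ij}=\sum_ir'_{ij}=0$.

Replace $P_{ij}$ by $P_{ij}-r_{ij}/L$, and $P'_{ij}$ by $P'_{ij}+r'_{ij}/L$. The sums $\sum_jP_{ij}$ and $\sum_iP'_{ij}$ are unchanged. For large $L$ both new densities are at least $\delta p_{ij}/2$, and
$$L(P_{ij}-P'_{ij})=\dv(\chi V_{ij})+g_{ij}-\bar g_{ij}.$$
The function $g_{ij}-\bar g_{ij}$ has mean zero and tends weakly to zero in $L^2$. Solving the Neumann problem and using Rellich's theorem, we write it as $\dv U_{ij}$, where $U_{ij}$ has zero normal trace and $\|U_{ij}\|_2\to0$. The Benamou--Brenier formula \cite{BB}, applied to the linear interpolation of the two densities, bounds their quadratic transport cost by
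$$\frac{2}{\delta p_{ij}L^2}\|\chi V_{ij}+U_{ij}\|_2^2 .$$
Back on $Q_L$, this is a coupling of the labels with $\int|b-a|^2\leq C(\eps_R/\delta+o(1))L^k$.

Attach to $a$ and $b$ their times, according to the conditional laws of the unserved mass in $S_i$ and $S_j'$. Give each pair the center $(t_i,v)$, where $v$ is a point of $\ell\mathbb Z^k$ nearest to $a$. This completes the main part to a cell plan. By (\ref{cheap}), the added cost and centers amount to at most
$$C\big(\ell^{-k}+\ell^2(\delta+\eps_R)+\eps_R/\delta+o(1)\big)L^k ,$$
with $C$ depending only on the profile. Choose $\ell$ large, then $\delta$ small, then $R$ large.
\end{proof}

\section{Charts}\label{schart}
\begin{defi}
A {\em chart} consists of a compact set $W\subset\R^k$ with $|W|>0$, a continuous map $X:\R\times\R^k\to\R^d$, and profiles $(I_w,\tau_w,\vartheta_w)$ for $w\in W$. The ends of $I_w$ and the measure $\vartheta_w$ (in the weak topology) are continuous in $w$, and $\tau_w(s)$ is continuous on $D:=\{(s,w):w\in W,\ s\in I_w\}$. Let $D^-,D^0,D^+$ be the parts of $D$ with times in $\T^-,\T,\T^+$. We require:
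\begin{description}
\item{a)} $X$ is injective on each of $D^-,D^0,D^+$, and $X:\T\times\R^k\to\R^d$ is a local homeomorphism at each point of $D^0$.
\item{b)} For a Borel set $E\subset W$ let $\pi_E$ be the image of ${\bf 1}_E(w)\vartheta_w(dsds')dw$ under $(s,s',w)\mapsto(X(s,w),X(s',w))$. The restrictions of $\pi$ to $X(D^-)\times\R^d$ and to $\R^d\times X(D^+)$ both equal $\pi_W$.
\item{c)} There is a compact $Y\supset X(D^+)$ with $\nu(Y\setminus X(D^+))=0$ and the following property. If $(s,w)\in D^-$, $y\in\supp\nu$ and $e(X(s,w),z,y)=0$, then $y\in Y$. If in addition $y\in X(D^+)$, then $y=X(s',w)$ and $z=X(t,w)$, with $(s',w)\in D^+$ and $t\in\T\cap[s,s']$.
\item{d)} Let $h\to0$, $w_h\to w\in W$ and $(s_h,a_h;t_h,v_h;s_h',b_h)\to\xi=(s,a;t,v;s',b)$. Assume $(s_h,w_h+ha_h)\in D^-$, $(s'_h,w_h+hb_h)\in D^+$, $t_h\in\T$ and $t\in I_w$. Put
$$x_h=X(s_h,w_h+ha_h),\quad z_h=X(t_h,w_h+hv_h),\quad y_h=X(s_h',w_h+hb_h).$$
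Then, with $q_w$ the cost of the profile at $w$,
$$\liminf h^{-2}e(x_h,z_h,y_h)\geq q_w(\xi)\quad\text{if }s,s'\in I_w,$$
$$\limsup h^{-2}e(x_h,z_h,y_h)\leq q_w(\xi)\quad\text{if }s<t<s'.$$
\end{description}
An {\em atlas} is a countable family of charts with disjoint sets $X(D^0)$, such that $\sum\pi_W\leq\pi$ and $\int\omega\,d(\pi-\sum\pi_W)=0$.
\end{defi}

\begin{proposition}\label{atlas}An atlas exists.\end{proposition}

We use two facts. First, a semiconcave function coincides with a $C^2$ function outside a set of arbitrarily small measure \cite{A}. Second, suppose a $C^2$ function attains its minimum over a set at a density point of that set. Then its gradient vanishes there, and its Hessian is nonnegative.

\begin{proof}[Proof for $\sigma>1$]
By \cite{GM}, $\pi$ is induced by a map $T$ which is injective on a Borel set of full $\mu$-measure. We work inside that set. Cover $\{x\neq y\}$, or all of $\R^{2d}$ if $\sigma=2$, by countably many products $B_1\times B_2$ of closed balls near which $c$ is smooth. The part of $\pi$ left out does not contribute to $\int\omega\,d\pi$.

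For $(x,y)\in\supp\pi\cap(B_1\times B_2)$ we have $\psi_1(x)=\min\{c(x,y')-\psi_2(y'):y'\in B_2\cap\supp\nu\}$. The right side is semiconcave near $B_1$, and the same applies to $\psi_2$. Since $\mu,\nu$ have densities, the covered part of $\pi$ is therefore carried by the graphs of $T$ over countably many disjoint Borel sets $E$ of the following kind. The graph lies in $\supp\pi$, and $\psi_1|_E$, $\psi_2|_{T(E)}$ are restrictions of $C^2$ functions $\tilde\psi_1,\tilde\psi_2$.

For $\mu$-a.e.\ $x\in E$, the points $x$ and $y=T(x)$ are density points of $E$ and $T(E)$. Then
$$\nabla\tilde\psi_1(x)=\nabla_xc(x,y),\qquad\nabla\tilde\psi_2(y)=\nabla_yc(x,y),\qquad D^2\tilde\psi_2(y)\leq A:=D_y^2c(x,y).$$
The first equation has a unique solution $y=\tilde T(x)$, and $\tilde T$ is $C^1$ near $x$. The critical values of $\tilde T$ form a null set and $\nu$ has a density, so $M:=D\tilde T(x)$ is invertible $\mu$-a.e. Differentiate the second equation at density points of the set where it holds. This gives $D^2\tilde\psi_2(y)M=A(M-\Id)$. So $AM^{-1}=A-D^2\tilde\psi_2(y)$ is symmetric and positive definite. Hence, in a suitable basis, the form $A$ is the identity and $M$ is diagonal with positive entries.

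Exhaust the set of these $x$, up to a $\mu$-null set, by disjoint compact sets $W$ on which $f_\mu$ is continuous and positive. Extend $\tilde T$ from a neighbourhood of $W$ to a $C^1$ map on $\R^d$. Put
$$X(s,w)=(1-s)w+s\tilde T(w),\qquad I_w=(-1,2),\qquad\vartheta_w=f_\mu(w)\delta_{(0,1)} .$$
Let $\tau_w$ vanish at $\frac12$ and be affine on each side of it, with $\tau_w(0)=-(A(\Id+M))^{-1}$ and $\tau_w(1)=(A(\Id+M)M)^{-1}$. For the times $0,\frac12,1$ this gives
\be\label{qp}q_w=\tfrac12A(\Id+M)[v-a]+\tfrac12A(\Id+M)M[b-v].\ee

Property (b) is clear. If $w\in W$ and $e(w,z,y)=0$, then $z$ is the midpoint and $c(\cdot,y)-\tilde\psi_1$ is minimal over $E$ at $w$. So $y=\tilde T(w)$, which is (c) with $Y=X(D^+)$. Next, let two pairs $(x,y),(x',y')\in\supp\pi$ have the same midpoint $z$. Then $e(x,z,y')+e(x',z,y)=e(x,z,y)+e(x',z,y')=0$, so $z=(x+y')/2$ and the pairs coincide. Since $\Id+M$ is invertible, this proves (a) and the disjointness of the sets $X(D^0)$.

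For (d) we may replace $\psi_i$ by $\tilde\psi_i$ in $e$. The resulting function is $C^2$, and it vanishes with its gradient at $(x_h,X(\frac12,x_h),X(1,x_h))$. Put $\delta_1=\frac12(\Id+M)(v-a)$ and $\delta_2=M(b-a)$. By Taylor's formula
$$h^{-2}e(x_h,z_h,y_h)\to A[\delta_1]+A[\delta_2-\delta_1]-\tfrac12(A-AM^{-1})[\delta_2].$$
Expand this in $v-a$ and $b-v$, in the diagonalizing basis. The mixed terms cancel, and (\ref{qp}) results.
\end{proof}

\begin{proof}[Proof for $\sigma=1$]
{\it Coordinates.} Every pair of $\supp\pi$ lies on the closure of a ray. Fix a bounded open interval $I_*\supset u(\supp\mu\cup\supp\nu)$. Each of these rays meets some $\Sigma(r,\eta)$ with $r\in I_*$ and $r,\eta$ rational. These sets are covered by countably many compact pieces.

In one piece choose axes with $\n(p_0)=e_d$ and write $p=(w,p_d)$. Let $l_p$ be the affine function whose graph is $p+\n(p)^\perp$. By (\ref{flat}), $|p_d'-l_p(w')|\leq C|w'-w|^2$ for $p,p'$ in the piece. So the piece lies in the graph of the semiconcave function $w'\mapsto\inf_p\{l_p(w')+C|w'-w|^2\}$, and $\n(p)$ is normal to this graph at its points of differentiability. Apart from a null set of labels $w$, the piece is thus covered by countably many compact subsets of itself, each lying in a $C^2$ graph $w\mapsto P(w)$ whose unit normal $\n(w)$ there is the direction of the ray.

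The map $(s,w)\mapsto p+(s-r)\n(p)$ is locally Lipschitz by (\ref{flat}). Hence the closed rays with exceptional labels fill a null set. So do the endpoints of the rays, since there are at most two for each label. Assign every other ray to the first compact subset which it meets. For each of these subsets put
$$X(s,w)=P(w)+(s-r)\n(w),\qquad(s,w)\in\R\times\R^k .$$
This is a $C^1$ map. For an assigned label $w$, let $I_w$ be the set of values in $I_*$ taken by $u$ on its ray. Then $u(X(s,w))=s$ for $s\in I_w$. The ends of $I_w$ are semicontinuous, and the rays through a compact subset of a piece fill a $\sigma$-compact set, so all these objects are Borel.

The part of $\pi$ on the assigned rays has an absolutely continuous label marginal, because $\mu$ has a density and $X$ is locally Lipschitz. Disintegration defines $\vartheta_w$. We discard the labels with $\vartheta_w=0$. By the area formula, for a.e.\ $w$,
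\be\label{area}\alpha_w(ds)=f_\mu(X)|\det DX|\,ds,\qquad\beta_w(ds)=f_\nu(X)|\det DX|\,ds .\ee
The supports of these two measures are at least as far apart as those of $\mu$ and $\nu$.

{\it The profile.} The unit vector $\partial_sX$ is orthogonal to $D_wX$. So the Euclidean metric is $ds^2+H(s,w)[dw]$, where $H=(D_wX)^TD_wX$. At a fixed $w$, in a basis of principal directions of the graph,
$$H=\diag\big(J_i(s)^2\big),\qquad J_i(s)=1+\kappa_i(s-r),$$
the $\kappa_i$ being the principal curvatures. Let $w$ be a density point of the assigned labels and $s\in I_w$. For all assigned $w'$ we have $|P(w')-X(s,w)|^2\geq(s-r)^2$, with equality at $w'=w$. The Hessian of the left side at $w$ is $2\diag(J_i(s))$. Hence $J_i\geq0$ on $I_w$. As $J_i$ is affine, $J_i(r)=1$ and $I_w$ is open, in fact $J_i>0$ on $I_w$. Define
$$\tau_w(s)=\int_r^sH(t,w)^{-1}dt,\qquad\text{that is,}\quad\tau_w(s)=\diag\big((s-r)/J_i(s)\big).$$
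In this basis $\Lambda\leq C\diag(1/J_i)$. By (\ref{area}) and the boundedness of $f_\mu,f_\nu$, the density of $\alpha_w+\beta_w$ is at most $C\prod_iJ_i$. So the integral in (\ref{focal}) is at most $C\int_{I_w}(\min_iJ_i)^{-1/2}ds<\infty$.

By Lusin's theorem we exhaust almost all labels by disjoint compact sets $W$ on which $\vartheta_w$ and the ends of $I_w$ are continuous. Properties (a), (b) and (c), with $Y=X(\overline D)$, now follow from (\ref{rigid}), from $J_i>0$, and from the nullity of the endpoints. The sets $X(D)$ are disjoint, and $\sum\pi_W=\pi$.

{\it Property (d).} Since $u(x_h)=s_h$ and $u(y_h)=s_h'$,
$$e(x_h,z_h,y_h)=\big(|z_h-x_h|-(t_h-s_h)\big)+\big(|y_h-z_h|-(s_h'-t_h)\big).$$
By symmetry it is enough to treat the first term.

Let $s\in I_w$, and let $J\subset I_w$ be a compact interval containing $s$ and $t$. Then $X$ is a diffeomorphism near $J\times\{w\}$. For $p\in\R^k$ define, near the segment $X(J,w)$,
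$$U_h(X(\varsigma,w'))=\varsigma+h\,p\cdot w'-\tfrac12h^2\tau_w(\varsigma)[p].$$
Then
$$|\nabla U_h|^2=\big(1-\tfrac12h^2H(\varsigma,w)^{-1}[p]\big)^2+h^2H(\varsigma,w')^{-1}[p].$$
This is $1+o(h^2)$ on the segment $[x_h,z_h]$, on which $w'\to w$ uniformly. Hence $|z_h-x_h|\geq U_h(z_h)-U_h(x_h)-o(h^2)$. Taking the limit, and then the supremum over $p$, gives the lower bound $q_0(s,a;t,v)$.

Now let $s<t$, where $s$ may be an end of $I_w$, and fix $\bar s\in(s,t)$. Join $x_h$ to $z_h$ as follows. Keep the label constant until time $\bar s$. At time $\varsigma\in[\bar s,t_h]$ use the label
$$w_h+ha_h+h(\tau_w(\varsigma)-\tau_w(\bar s))p_h,\qquad p_h=(\tau_w(t_h)-\tau_w(\bar s))^{-1}(v_h-a_h).$$
The speed is $1$ on the first part and $1+\frac12h^2H(\varsigma,w)^{-1}[p_h]+o(h^2)$ on the second. So the length is $t_h-s_h+h^2q_0(\bar s,a;t,v)+o(h^2)$. Letting $\bar s\downarrow s$ gives the upper bound.
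\end{proof}

\section{The asymptotic formula}\label{smain}
Fix any atlas, let $G(w)$ be the cell constant of the profile at $w$, and put
$$F:=\sum_W\int_WG(w)\,dw .$$
The integrals are upper integrals, that is, infima over measurable majorants, so the measurability of $G$ is not needed.

\begin{theorem}\label{main}
Let $\sigma\geq1$ and let Assumption \ref{ass} hold. Let $k=d$ if $\sigma>1$, and $k=d-1$ if $\sigma=1$. Then $F<\infty$ and
$$\lim_{m\to\infty}m^{2/k}\phi^m(\mu,\nu)=\frac k2\Big(\frac{2F}{k+2}\Big)^{(k+2)/k}.$$
The limit is positive unless $\sigma>2$ and $\mu=\nu$.
\end{theorem}
\begin{proof}
By Lemma \ref{rem}, $F_h(\pi)$ stays bounded as $h\to0$. By Lemma \ref{tauber} it suffices to prove $F_h(\pi)\to F$. Positivity then follows from Lemma \ref{pos}, because the atlas can be empty only if $\int\omega\,d\pi=0$.

\medskip\noindent{\bf Lower bound.} Take a sequence $h\to0$ and routings $\gamma_h$ of $\pi$ which realize $\liminf F_h(\pi)$. Thus $\int e\,d\gamma_h=O(h^2)$. Fix finitely many charts.

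{\it Labelling.} In a chart, let $K_n^-,K_n^0,K_n^+$ be the compact parts of $D^-,D^0,D^+$ where the time is at distance at least $1/n$ from $\partial I_w$. By (a), $X$ maps a neighbourhood $O_n$ of $K_n^0$ in $\T\times\R^k$ homeomorphically onto an open set. We take these open sets disjoint for different charts. Restrict $\gamma_h$ to the points $(X(s,a),X(t,v),X(s',b))$ with
$$(s,a)\in K_n^-,\qquad(t,v)\in O_n,\qquad(s',b)\in K_n^+,$$
$$\Delta:=|v-a|+|b-a|<\tfrac1n,\qquad s-\tfrac1n<t<s'+\tfrac1n .$$
This set is relatively open in $X(K_n^-)\times\R^d\times X(K_n^+)$. By (c) it contains all the zeros of $e$ there with $y\in\supp\nu$. Again by (c), if $x\in X(K_n^-)$ and $e$ is small then $y$ is near $Y$. By compactness, the mass of the restriction has lower limit at least $\mu(X(K_n^-))-\nu(Y\setminus X(K_n^+))$. This tends to $|\pi_W|$ as $n\to\infty$.

Let $n=n(h)\to\infty$ slowly. We obtain restrictions $\hat\gamma_h$, regarded as measures on $(s,a;t,v;s',b)$, with $|\hat\gamma_h|\to|\pi_W|$. By (b) their marginals are at most $\alpha_a(ds)da$ and $\beta_b(ds')db$ (with $a,b\in W$), so they converge to these measures in total variation. Different charts use disjoint parts of $\gamma_h$ and disjoint sets of centers.

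{\it Tightness.} Fix $n_0$. There is $c_0>0$ such that, for small $h$, $e\geq c_0\Delta^2$ on the triples of $\hat\gamma_h$ with source in $K_{n_0}^-$ and target in $K_{n_0}^+$. Otherwise (d), applied with $\Delta$ in place of $h$ and with base point $a$, would produce a triple with $q_w=0$ whose labels are not all equal. It follows that
\be\label{tight}\lim_{R\to\infty}\limsup_{h\to0}\hat\gamma_h(\Delta>Rh)=0 .\ee

{\it Magnification.} Let $w$ be uniformly distributed in $W$, and apply $a\mapsto(a-w)/h$ to all labels. Let $\Gamma_h$ be $h^{-k}$ times the image of $\hat\gamma_h$, and let $N_h$ be the counting measure of its centers. We keep the notation $e$ for the excess of the original triple. By Fubini's theorem, for any cube $Q$,
\be\label{fub}|W|\,\E\Big[\int_{\{a\in Q\}}h^{-2}e\,d\Gamma_h+N_h(\R\times Q)\Big]\leq|Q|\Big(h^{-2}\int e\,d\hat\gamma_h+h^kN(\hat\gamma_h)\Big).\ee
Likewise $|W|\,\E\Gamma_h(a\in Q)\leq|Q|$. So the laws of $(w,\Gamma_h,N_h)$ are tight for the vague topology. By Skorokhod's theorem, along a subsequence, they are the laws of variables $(w_h,\Gamma_h,N_h)$ which converge almost surely to some $(w,\Gamma,N)$.

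Given $w$, the pair $(\Gamma,N)$ is a stationary plan for the profile at $w$, for a.e.\ $w$. Indeed:
\begin{description}
\item{i)} A translation by $v$ amounts to moving the base point by $hv$, and $|W\triangle(W+hv)|\to0$. This gives stationarity.
\item{ii)} Let $\zeta\in C_c(\R\times\R^k)$. The convergence of the marginals of $\hat\gamma_h$, the continuity of $\alpha_w$ and Lebesgue's density theorem give $\int\zeta(s,a)\,d\Gamma_h\to\int\zeta\,d(\alpha_w\otimes\Leb)$ in mean. By (\ref{tight}) no mass escapes in the other labels. So the source marginal of $\Gamma$ is $\alpha_w\otimes\Leb$. In the same way its target marginal is $\beta_w\otimes\Leb$.
\item{iii)} In the limit $t\in\T$ and $s\leq t\leq s'$. So all three times lie in $I_w$, $\Gamma$-a.e.
\item{iv)} $N$ is integer valued. A compact set which misses $\supp N$ eventually misses $\supp N_h$, so the centers of $\Gamma$ lie in $\supp N$. We restrict $N$ to $I_w\times\R^k$.
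\end{description}
Let $g(w)$ be the energy of this plan. It is measurable, and $g\geq G$ a.e.\ by Proposition \ref{screen}. By (d) and Fatou's lemma for vaguely convergent measures, almost surely
$$\int_{\{a\in Q_1\}}q_w\,d\Gamma+N(I_w\times Q_1)\leq\liminf\Big[\int_{\{a\in Q_1\}}h^{-2}e\,d\Gamma_h+N_h(\R\times Q_1)\Big].$$
Take expectations, use (\ref{fub}), and sum over the chosen charts. This gives $\sum\int_Wg\leq\liminf F_h(\pi)$. Hence $F\leq\liminf F_h(\pi)<\infty$.

\medskip\noindent{\bf Upper bound.} Fix a chart, an integrable $g\geq G$ on $W$, a compact $W'\subset W$ on which $g$ is finite and continuous, and $\eps>0$. We claim that each $w\in W'$ has numbers $L,\delta>0$ with the following property. Let $h<\delta$, let $Q$ be a translate of $Q_{hL}$ within distance $\delta$ of $w$, and let $E\subset Q\cap W'$ be a Borel set with $|E|\geq(1-\delta)|Q|$. Then there is $\pi'\leq\pi_E$ such that
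\be\label{local}F_h(\pi')\leq\int_E(g+\eps),\qquad|\pi_E-\pi'|\leq\eps|E| .\ee

Choose a cell plan $\Gamma$ on some $Q_L$, for the profile at $w$, with $\int q_w\,d\Gamma+N(\Gamma)\leq(g(w)+\eps/2)L^k$. It suffices to verify (\ref{local}) eventually along any sequence of data with $\delta\to0$. Write $Q=w_h+hQ_L$. The measures
$$\zeta_h:={\bf 1}_E(w_h+ha)\,\vartheta_{w_h+ha}(dsds')\,da$$
converge weakly to $\zeta:=\vartheta_w\otimes\Leb|_{Q_L}$. Hence there are $\eps_h\to0$ and $\zeta_h'\leq\zeta_h$ such that $(1-\eps_h)\zeta$ can be coupled to $\zeta_h'$ with all displacements uniformly $o(1)$. To see this, take a finite partition into small sets with $\zeta$-null boundaries, match the masses in each set of positive $\zeta$-measure, and refine the partition slowly.

Use this coupling to move the sources, and separately the targets, of $(1-\eps_h)\Gamma$. Keep the centers fixed. Then multiply by $h^k$ and map each point $(t,v)$ to $X(t,w_h+hv)$. The result is a routing, with at most $N(\Gamma)$ centers, of the measure $\pi'\leq\pi_E$ which corresponds to $\zeta_h'$. Clearly $|\pi_E-\pi'|=o(h^k)$. The support of $\Gamma$ in $(\R\times\R^k)^3$ is compact. On it $s<t<s'$ and $t\in I_w$, and $q_w$ is continuous. So the upper bound in (d) holds uniformly, and
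$$F_h(\pi')\leq h^k\Big(\int q_w\,d\Gamma+N(\Gamma)+o(1)\Big).$$
As $g$ is continuous on $W'$, the claim follows.

By compactness, $W'$ is a finite disjoint union of Borel sets $W_i$, each within distance $\delta_i$ of a point whose numbers are $L_i,\delta_i$. Cut $W_i$ by the grid of mesh $hL_i$. Apply (\ref{local}) to the sets $E=Q\cap W_i$ with $|E|\geq(1-\delta_i)|Q|$. They cover $W_i$ up to measure $o(1)$, since the grid averages of ${\bf 1}_{W_i}$ converge to ${\bf 1}_{W_i}$ in $L^1$.

Do this in finitely many charts. By subadditivity,
$$F_h(\pi)\leq\sum\int_{W'}(g+\eps)+F_h(\pi''_h),$$
where $\pi_h''\leq\pi$ is what remains. Since $\omega\in L^1(\pi)$, we can make $\limsup\int\omega\,d\pi''_h$ as small as we wish by taking many charts, then $|W\setminus W'|$ and $\eps$ small. By Lemma \ref{rem}, $\limsup F_h(\pi_h'')$ is then as small as we wish. The majorants $g$ were arbitrary, so $\limsup F_h(\pi)\leq F$.
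\end{proof}

\section{Some explicit constants}\label{sexp}
\subsection{Application for $\sigma>1$}
Let $f$ be the density of the midpoint $z=(x+y)/2$ under $\pi$. By section \ref{schart}, this density exists and $z$ determines the pair. Let $\ell(z)=|x-y|$, and let $M(z)$ be the derivative of the optimal map in a chart. Put
$$\Theta:=\frac{1+(\det M)^{1/d}}{\det(\Id+M)^{1/d}},\qquad K:=2\sigma(\sigma-1)^{1/d}C_{d,2}.$$
Off the charts, where $\ell^{\sigma-2}f=0$ a.e., we set $\Theta=1$. Minkowski's determinant inequality gives $0<\Theta\leq1$.

\begin{cor}\label{bounds}
For $\sigma>1$,
$$K\,\|\Theta\,\ell^{\sigma-2}f\|_{d/(d+2)}\ \leq\ \lim_{m\to\infty}m^{2/d}\phi^m(\mu,\nu)\ \leq\ K\,\|\ell^{\sigma-2}f\|_{d/(d+2)} .$$
The two sides agree if $M$ is a.e.\ a multiple of the identity, and in particular if $d=1$.
\end{cor}
For $\sigma=2$ the right side is that of (\ref{wol}).
\begin{proof}
Zador's theorem \cite[Theorem 6.2]{GL}, after a linear change of variables, says the following. For a positive form $B$ and $\rho L^d$ centers, the least value of $L^{-d}\int_{Q_L}\min_vB[v-a]\,da$ tends to $C_{d,2}(\det B)^{1/d}\rho^{-2/d}$ as $L\to\infty$. Let $B_1,B_2$ be the two forms in (\ref{qp}).

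For an upper bound on $G$, take $a=b$ and quantize for $B_1+B_2=\frac12A(\Id+M)^2$. For a lower bound, repeat a given cell plan periodically on a large cube and apply Zador's theorem to each term of (\ref{qp}). Thus $G$ lies between the values of $\min_\rho(\Phi\rho^{-2/d}+\rho)=\frac{d+2}2(2\Phi/d)^{d/(d+2)}$ for
$$\Phi_+=C_{d,2}f_\mu\det(B_1+B_2)^{1/d},\qquad\Phi_-=C_{d,2}f_\mu\big((\det B_1)^{1/d}+(\det B_2)^{1/d}\big)=\Theta\,\Phi_+ .$$
By Theorem \ref{main} the limit lies between $\|\Phi_-\|_{d/(d+2)}$ and $\|\Phi_+\|_{d/(d+2)}$. Now use $\det A=\sigma^d(\sigma-1)\ell^{d(\sigma-2)}$, and change variables from $x$ to $z$. The Jacobian is $\det\frac12(\Id+M)=f_\mu/f$.
\end{proof}

\subsection{Monge's cost on the plane}
\begin{cor}
Let $\sigma=1$, $d=2$ and $a_0>0$. Let $\nu$ have a bounded density with compact support in $\{a_0\leq x_1\leq3a_0\}$, and let $\mu$ be its mirror image in the line $x_1=0$. Then
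$$\lim_{m\to\infty}m^2\phi^m(\mu,\nu)=\frac1{12}\left(\int_\R\Big(\int_\R\frac{f_\nu(x_1,x_2)}{x_1}\,dx_1\Big)^{1/3}dx_2\right)^3 .$$
\end{cor}
\begin{proof}
We may take $u=x_1$, $X(s,w)=(s,w)$ and $\tau_w(s)=s$. Then $\beta=f_\nu(s,w)ds$, and $\alpha$ is its mirror image. Put $A=\int s^{-1}d\beta$ and $\lambda=(6/A)^{1/3}$. By Theorem \ref{main} with $k=1$, it suffices to show $G=3/(2\lambda)$. The single center $(0,\lambda/2)$ on $Q_\lambda$ gives $G\leq(A\lambda^3/12+1)/\lambda=3/(2\lambda)$.

Consider any cell plan on $Q_L$, and one of its centers $(t,v)$. Necessarily $|t|\leq3a_0$. Let $\rho(s)\alpha(ds)$ and $\rho(s)\beta(ds)$ be the distributions of the times of the sources and of the targets which it serves. At each time the labels have density at most $1$. So this center contributes at least $\int\rho^3/(24|t-s|)\,d(\alpha+\beta)$ to the cost. By Young's inequality,
$$\frac{\rho^3}{24|t-s|}\geq\frac{\lambda^2\rho}{8|s|}-\frac{\lambda^3}{12}\,\frac{|t-s|^{1/2}}{|s|^{3/2}} .$$
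We use this for the sources before $t$ and the targets after $t$; elsewhere $\rho=0$. The last term integrates to
$$\frac{\lambda^3}{12}\int\frac{(s+t)_+^{1/2}+(s-t)_+^{1/2}}{s^{3/2}}\,d\beta\leq\frac{\lambda^3A}6=1 .$$
Indeed the numerator is at most $2s^{1/2}$, by concavity if $|t|\leq s$ and directly if $s<|t|\leq3s$. The functions $\rho$ of all the centers add up to $L$. Therefore
$$\int q\,d\Gamma+N(\Gamma)\geq L\int\frac{\lambda^2}{8|s|}\,d(\alpha+\beta)=\frac{L\lambda^2A}4=\frac{3L}{2\lambda}. $$
\end{proof}
For two unit squares this is (\ref{squares}).

\section{Comparison with other asymptotic results}\label{scomp}
The closest earlier results are those of Wolansky \cite[Section 5.2]{W}; see also \cite[Section 10.5.2]{W2}. For $\mu\neq\nu$ they are upper bounds, and they do not cover $\sigma<2$. Estimate (\ref{wol}) is stated in \cite{W} without compact supports and without a density for $\nu$, while Theorem \ref{main} uses both. We have no closed form for $G$ in general. For Monge's cost with overlapping supports we prove rates, but not the existence of a limit.

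Forrow et al.\ \cite{F} study the statistical properties of transport through a few centers, and Papadakis \cite{P} studies it numerically for $\sigma\geq1$. Eckstein and Nutz \cite{EN} obtain second order errors for smooth costs by quantizing an optimal plan. In the entropic regularization of Monge's problem, the quadratic behaviour of the cost across the rays underlies the results of Aryan and Ghosal \cite{AG} and of Nutz and Zhong \cite{NZ}. There the mass is spread by an entropy term, and no finite set of centers has to be chosen.

Several of our tools are borrowed. The decomposition into rays and the estimates (\ref{flat}) are classical, see \cite{CFM}. Averaging over the base point of a magnification follows Alberti and M\"uller \cite{AM} and Sandier and Serfaty \cite{SS}, and Proposition \ref{screen} plays the role of the screening step of \cite{SS}. Optimal stationary transport was studied by Huesmann and Sturm \cite{HS}. Huesmann and Wachtel \cite{HW} compare it with transport in boxes under various boundary conditions. In those two works the atoms are prescribed. Here the centers and their weights are free, which is what permits the shear and the smooth cutoff.

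\end{document}
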